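\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vo}{\mathbf{0}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\N}{\mathbf{N}}

\title{Conservative Drifting Forces a Gaussian Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{figure}[h]
\centering
\begin{tikzpicture}
  \draw[gray,dashed] (0,0)--(3.6,0)--(0,2)--cycle;
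  \draw[gray] (0.25,0)--(0.25,0.25)--(0,0.25);
  \draw[->,very thick,blue] (0,0)--(1.1,0) node[below] {$\V(\vo)$};
  \draw[->,very thick,blue] (0,2)--(1.6,2) node[right] {$\V(\vb)$};
  \fill (0,0) circle (2pt) node[left] {$\vo$};
  \fill (3.6,0) circle (2pt) node[right] {$\va$};
  \draw[fill=white] (0,2) circle (2pt) node[left] {$\vb$};
\end{tikzpicture}
\caption{\textbf{The proof in one triangle.} With data at $\vo$ and $\va$ and the
model at $\vo$, the drift is everywhere parallel to $\va$. If it has a potential,
the two arrows must be equal. Only the Gaussian makes them equal for every right
triangle.}
\label{fig:triangle}
\end{figure}

\begin{abstract}
\noindent
Drifting models train a one-step generator by moving its samples along a
kernel-weighted vector field. Franz et al.\ found that this field is in general
\emph{not conservative}, and that the Gaussian is the only radial exception. We
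give a short proof of this statement. For a suitable pair of distributions on two
points, the field has a fixed direction. Comparing its values at two points then
turns the existence of a potential into Cauchy's functional equation for the
kernel profile. The argument computes no curl, assumes no continuity of the
kernel, and treats all dimensions $n\ge2$ at once. It also produces exact
counterexamples for the kernels used in practice.
\end{abstract}

\section{Introduction}

A \emph{drifting model}~\cite{deng} is trained by displacing generated samples
along a field $\V_{p,q}$, which attracts them to the data distribution $p$ and
repels them from the model distribution $q$. If the field is a gradient, each
training step descends a scalar loss. For which kernels is this always the case?

Franz, Hoffmann, Weiland, Sch\"olkopf and Martius~\cite{franz} give the answer:
among radial kernels, only for the Gaussian. Their case has three parts. They
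plot a nonzero curl in the plane for the Laplacian and rational quadratic
kernels. They carry planar counterexamples to higher dimensions by restriction,
embedding and induction. Finally, they introduce a conservative
\emph{sharp-normalized} field and show that it matches the drift field only for
the Gaussian. The last step rules out one candidate potential. To obtain the full
statement, one has to rule out every potential for every non-Gaussian kernel.

We replace all three parts by one observation (Figure~\ref{fig:triangle}). If a
gradient field is everywhere orthogonal to a vector $\vb$, then its potential,
and hence the field itself, is unchanged by translation along $\vb$. For a drift
field built on two atoms, this invariance and Pythagoras' theorem give
\[
  \phi(s+t)\,\phi(0)=\phi(s)\,\phi(t)
\]
for the radial profile $\phi$, which is therefore an exponential.

Section~\ref{sec:main} contains the whole proof and uses no result
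of~\cite{franz}. Section~\ref{sec:sharp} adds the positive statements
of~\cite{franz} on sharp normalization, whose proofs were already short. The
closest earlier result outside the drifting literature is a characterization of
Gaussian noise by Gribonval and Nikolova~\cite{gribonval}, which we compare with
ours in Section~\ref{sec:related}.

\section{Background}

\paragraph{Kernels.}
We consider radial kernels $k(\x,\y)=\phi(\|\x-\y\|^2)$ on $\R^n$ with a Borel
profile $\phi:[0,\infty)\to\R$. The kernel is \emph{Gaussian} if
$\phi(t)=\phi(0)e^{-t/(2\sigma^2)}$ for some $\sigma>0$.

\paragraph{Drifting models.}
Let $\Prob(\R^n)$ be the set of Borel probability measures on $\R^n$. For
$p,q\in\Prob(\R^n)$, set
\[
  Z_p(\x):=\E_{\y\sim p}[k(\x,\y)],\qquad
  \N_p(\x):=\E_{\y\sim p}[k(\x,\y)(\y-\x)].
\]
The \emph{sub-field} of $p$ and the \emph{drift field} of the pair $(p,q)$ are
\[
  \V_p:=\N_p/Z_p,\qquad \V_{p,q}:=\V_p-\V_q .
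\]
Throughout, we assume
\begin{equation}\label{eq:A}
  \phi>0\qquad\text{and}\qquad \sup_{t\ge0}\,(1+\sqrt t)\,\phi(t)<\infty .
\end{equation}
This loses no generality. Up to the sign of $\phi$, it says exactly that the
drift field is defined at every point for every pair $(p,q)$
(Appendix~\ref{app:assumption}).

\paragraph{Conservatism.}
We work directly from the definition.

\begin{definition}[Conservative field]
A field $\V:\R^n\to\R^n$ is \emph{conservative} if $\V=-\nabla\Phi$ for some
differentiable function $\Phi:\R^n\to\R$.
\end{definition}

\section{Only the Gaussian Keeps the Drift Field Conservative}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $k$ be a radial kernel satisfying \eqref{eq:A}. The following
are equivalent.
\begin{enumerate}
  \item[(a)] The drift field $\V_{p,q}$ is conservative for all $p,q\in\Prob(\R^n)$.
  \item[(b)] The sub-field $\V_p$ is conservative for all $p\in\Prob(\R^n)$.
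  \item[(c)] The kernel is Gaussian.
\end{enumerate}
\end{theorem}

\subsection{Two Atoms Determine the Kernel}

\begin{proof}[Proof of \textup{(a)}$\Rightarrow$\textup{(c)}]
Fix $s,t>0$, and let $\va=\sqrt s\,\ve_1$ and $\vb=\sqrt t\,\ve_2$, where
$\ve_1,\ve_2$ are the first two coordinate vectors. Take
$p=\frac12(\delta_\vo+\delta_\va)$ and $q=\delta_\vo$. The term $-\x$ occurs in
both sub-fields and cancels, leaving
\begin{equation}\label{eq:field}
  \V_{p,q}(\x)=\frac{k(\x,\va)}{k(\x,\vo)+k(\x,\va)}\;\va .
\end{equation}
Suppose $\V_{p,q}=-\nabla\Phi$. Since $\va\perp\vb$, the derivative of $\Phi$
along $\vb$ vanishes everywhere, so $\Phi(\x+\vb)=\Phi(\x)$ for all $\x$. Taking
gradients at $\x=\vo$ gives $\V_{p,q}(\vb)=\V_{p,q}(\vo)$. By \eqref{eq:field},
the ratio $k(\x,\va)/k(\x,\vo)$ is then the same at $\x=\vb$ and $\x=\vo$. As
$\|\va-\vb\|^2=s+t$, this reads
\begin{equation}\label{eq:cauchy}
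  \frac{\phi(s+t)}{\phi(t)}=\frac{\phi(s)}{\phi(0)} .
\end{equation}

Thus $g:=\log\phi(0)-\log\phi$ is additive on $[0,\infty)$. Because $\phi$ tends
to zero, $m\,g(t)=g(mt)\to\infty$ as the integer $m$ grows. Hence $g(t)>0$ for
$t>0$, and $g$ is increasing. Additivity gives $g(t)=t\,g(1)$ for rational $t$,
and monotonicity extends this to all $t\ge0$. So $\phi(t)=\phi(0)e^{-g(1)t}$ with
$g(1)>0$.
\end{proof}

\subsection{The Gaussian Kernel Has a Potential}

\begin{proof}[Proof of \textup{(c)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(a)}]
For the Gaussian, $\sigma^2\nabla_\x k(\x,\y)=k(\x,\y)(\y-\x)$. The right side is
bounded and continuous, so we may differentiate under the expectation. This gives
$\N_p=\sigma^2\nabla Z_p$, that is, the familiar identity
$\V_p=\sigma^2\nabla\log Z_p$. Hence (b) holds, and (a) follows by subtracting
potentials.
\end{proof}

\begin{remark}[Scope]
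The condition $n\ge2$ is needed, because every continuous field on the line has
an antiderivative. The proof of (a)$\Rightarrow$(c) uses only that $\phi$ is
positive and tends to zero. It therefore also covers kernels that decay too
slowly for \eqref{eq:A}, with $p$ and $q$ restricted to finitely supported
distributions.
\end{remark}

\section{Sharp Normalization Restores the Potential}
\label{sec:sharp}

The Gaussian computation extends to other kernels once the denominator is
changed. The construction and results of this section are from~\cite{franz}, and
the arguments are essentially theirs. Here $n\ge1$, and $\phi$ is also continuous
and integrable on $[0,\infty)$.

\begin{definition}[Sharp normalization]
Let $\psi(t):=\frac12\int_t^\infty\phi(u)\,\mathrm du$. The \emph{sharp kernel}
is $k^\#(\x,\y):=\psi(\|\x-\y\|^2)$, and
\[
  Z_p^\#(\x):=\E_{\y\sim p}[k^\#(\x,\y)],\qquad
  \V^\#_{p,q}:=\N_p/Z_p^\#-\N_q/Z_q^\# .
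\]
We call $k^\#$ \emph{characteristic} if $p\mapsto Z_p^\#$ is injective on
$\Prob(\R^n)$.
\end{definition}

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
  \item[(i)] The unnormalized and the sharp-normalized field are conservative:
  \[
    \N_p-\N_q=\nabla\bigl(Z_p^\#-Z_q^\#\bigr),\qquad
    \V^\#_{p,q}=\nabla\log\bigl(Z_p^\#/Z_q^\#\bigr).
  \]
  \item[(ii)] If $k^\#$ is characteristic and
  $c:=\int_{\R^n}k^\#(\x,\vo)\,\mathrm d\x<\infty$, then $\V^\#_{p,q}\equiv\vo$
  if and only if $p=q$.
  \item[(iii)] There is a constant $\lambda$ with $\V_{p,q}=\lambda\V^\#_{p,q}$
  for all $p,q$ if and only if $k$ is Gaussian.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The kernel $k^\#$ is positive and bounded. Its gradient
$\nabla_\x k^\#(\x,\y)=k(\x,\y)(\y-\x)$ is continuous, and is bounded by
\eqref{eq:A}. Hence $\N_p=\nabla Z_p^\#$, which gives both formulas.

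(ii) If $\V^\#_{p,q}\equiv\vo$, then $Z_p^\#/Z_q^\#$ is constant by (i). Both
functions integrate to $c>0$ by Tonelli's theorem, so they are equal and $p=q$.
The converse is immediate.

(iii) For the Gaussian, $k^\#=\sigma^2k$, and $\lambda=\sigma^2$ works.
Conversely, evaluate both fields at $\x=\vo$ for $p=\delta_\y$ and
$q=\delta_\vo$, with $\y\ne\vo$. This gives $\psi=\lambda\phi=-2\lambda\psi'$ on
$(0,\infty)$. Thus $\lambda>0$, and $\phi(t)=\phi(0)e^{-t/(2\lambda)}$ by
continuity at $0$.
\end{proof}

Part (i) and Theorem~\ref{thm:main} together show that the failure of
conservatism comes from dividing by $Z_p$ and $Z_q$.

\section{Examples}

Any violation of \eqref{eq:cauchy} certifies that the field \eqref{eq:field} has
no potential. Table~\ref{tab:examples} gives violations with $s=t=\sigma^2$,
valid for every bandwidth $\sigma$ and every $n\ge2$. In these cases
$\V_p(\x)=\V_{p,q}(\x)-\x$ has no potential either, since $\x$ is a gradient.

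\begin{table}[h]
\centering
\caption{\textbf{Exact counterexamples.} Here $r=\|\x-\y\|$. A potential for
\eqref{eq:field} would force the last two columns to agree.}
\label{tab:examples}
\medskip
\begin{tabular}{l|c|cc}
\toprule
Kernel & $k(\x,\y)$ & $\phi(0)\,\phi(2\sigma^2)$ & $\phi(\sigma^2)^2$\\
\midrule
Gaussian & $e^{-r^2/(2\sigma^2)}$ & $e^{-1}$ & $e^{-1}$\\
Laplacian & $e^{-r/\sigma}$ & $e^{-\sqrt2}$ & $e^{-2}$\\
Mat\'ern-$3/2$ (rescaled) & $(1+r/\sigma)e^{-r/\sigma}$
  & $(1+\sqrt2)e^{-\sqrt2}$ & $4e^{-2}$\\
Rational quadratic & $(1+r^2/\sigma^2)^{-2}$ & $1/9$ & $1/16$\\
\bottomrule
\end{tabular}
\end{table}

The failure does not depend on the use of atoms. For a continuous non-Gaussian
profile, it occurs on an open dense set of pairs $(p,q)$
(Appendix~\ref{app:generic}).

\section{Related Work}
\label{sec:related}

\paragraph{Drifting and mean shift.}
Theorem~\ref{thm:main} is the main claim of Franz et al.~\cite{franz}. Our
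contribution is the proof of (a)$\Rightarrow$(c) given above. The Gaussian
identity $\V_p=\sigma^2\nabla\log Z_p$ is Tweedie's formula, applied to drifting
in~\cite{lai,turan}. Up to scale, the sharp kernel is Cheng's \emph{shadow}
kernel~\cite{cheng}. Cheng also showed that Gaussians and their truncations are
the only kernels that are their own shadows, which anticipates
Proposition~\ref{prop:sharp}(iii). Gretton et al.~\cite{gretton} use a pair of
Dirac masses to show, through a curl computation, that a differently normalized
Gaussian field is not a gradient.

\paragraph{Posterior means.}
For an integrable kernel, $\x+\V_p(\x)$ is the posterior mean under the prior $p$
and additive noise with density proportional to $k$. Gribonval and
Nikolova~\cite{gribonval} prove that, in the multivariate case, this map is a
proximity operator for every prior only when the noise is white and Gaussian.
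Their result allows non-radial noise but starts from a stronger hypothesis, the
existence of a \emph{convex} potential. They first show that the likelihood has
an exponential-family form, and then determine the additive models of that form.
The idea of testing on two-point priors is already present in their work. In the
radial setting, our comparison of two field values replaces both of their stages.

\paragraph{The functional equation.}
Equation~\eqref{eq:cauchy} is the one behind Maxwell's derivation of the Gaussian
velocity law~\cite{maxwell}. Its solution by monotonicity is the classical
treatment of Cauchy's equation~\cite{aczel}.

\section{Conclusion}

A drift field built on two atoms has a fixed direction, so it can be a gradient
only if it is constant in the orthogonal directions. For a radial kernel this
condition is Cauchy's equation. Non-conservatism, its validity in every dimension
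$n\ge2$, and the uniqueness of the Gaussian all follow from this one step.

\paragraph{Limitations and future work.}
The theorem concerns radial kernels and the field $\V_{p,q}$ defined above.
Implementations normalize the field differently~\cite{franz,gretton}, and we make
no claim about those variants or about the convergence of training. We have also
not described the exceptional pairs $(p,q)$, such as $p=q$, for which a
non-Gaussian kernel does give a conservative field.

\appendix

\section{When the Drift Field Is Defined}
\label{app:assumption}

Under \eqref{eq:A}, the integrands of $Z_p$ and $\N_p$ are bounded and $Z_p>0$,
so the field is always defined.

Conversely, suppose that both expectations exist at $\x=\vo$ and that
$Z_p(\vo)\ne0$, for every $p$. Dirac masses show that $\phi$ has no zero. Two
values of opposite sign would cancel in a suitable mixture of two Dirac masses,
so $\phi$ has constant sign. Replacing $\phi$ by $-\phi$ leaves the field
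unchanged, so we may take $\phi>0$. If the supremum in \eqref{eq:A} were
infinite, we could choose points $\y_j$ with
$(1+\|\y_j\|)\,\phi(\|\y_j\|^2)\ge2^j$. For
$p=\sum_{j\ge1}2^{-j}\delta_{\y_j}$, one of the two integrands would then fail to
be integrable, a contradiction.

\section{Nonconservatism Is Generic}
\label{app:generic}

This appendix is a complement to Theorem~\ref{thm:main} and is not used in its
proof.

\begin{proposition}
Let $n\ge2$, and let $\phi$ be a continuous non-Gaussian profile satisfying
\eqref{eq:A}. The pairs $(p,q)$ for which $\V_{p,q}$ is not conservative form an
open dense subset of $\Prob(\R^n)^2$ in the weak topology. In particular, they
include pairs with smooth positive densities.
\end{proposition}

\begin{proof}
The field $\V_{p,q}$ is continuous. It is therefore conservative exactly when
\[
  \Gamma_\gamma(p,q):=\oint_\gamma\V_{p,q}\cdot\mathrm d\x
\]
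vanishes for every closed polygon $\gamma$. For fixed $\gamma$, the function
$h(\y):=\min_{\x\in\gamma}k(\x,\y)$ is positive, bounded and continuous, and
$Z_p\ge\E_p[h]>0$ on $\gamma$.

\emph{Openness.} If $p_j\to p$ weakly, then $Z_{p_j}\to Z_p$ and
$\N_{p_j}\to\N_p$ pointwise. The numerators are uniformly bounded, and
$\E_{p_j}[h]\to\E_p[h]>0$. The same holds for $q_j\to q$. By dominated
convergence $\Gamma_\gamma$ is continuous, so
$\bigcup_\gamma\{\Gamma_\gamma\ne0\}$ is open.

\emph{Density.} Theorem~\ref{thm:main} gives a pair $(p_1,q_1)$ and a polygon
$\gamma$ with $\Gamma_\gamma(p_1,q_1)\ne0$. For any pair $(p_0,q_0)$, let
$(p_\tau,q_\tau):=(1-\tau)(p_0,q_0)+\tau(p_1,q_1)$. All numerators and
denominators are affine in $\tau$ with bounded coefficients, and the denominators
are bounded away from zero for $\x\in\gamma$ and $\tau\in[0,1]$. Hence
$\tau\mapsto\Gamma_\gamma(p_\tau,q_\tau)$ extends holomorphically to a connected
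complex neighborhood of $[0,1]$. It is nonzero at $\tau=1$, so it has finitely
many zeros in $[0,1]$. Thus $\V_{p_\tau,q_\tau}$ is not conservative for all
small $\tau>0$, and $(p_\tau,q_\tau)\to(p_0,q_0)$ as $\tau\to0$.

Finally, pairs with smooth positive densities are weakly dense, by Gaussian
smoothing, so they meet this nonempty open set.
\end{proof}

\end{document}
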